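# Detecting Partial Observability One Ray at a Time: An Elementary Proof for the Lambda Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations are not Markovian, the value function computed by TD($\lambda$) can depend on $\lambda$. Allen et al. (2024) call the resulting gap the $\lambda$-discrepancy. Their main theorem says that if one policy reveals a gap, then almost every policy does, and their proof rests on the theory of real analytic functions of several variables. How much of that theory is needed? We give a short, self-contained proof that uses none of it. Along a ray leaving the revealing policy, the difference between the value functions is rational in a single variable, so it has finitely many zeros. Integrating over rays proves the theorem. The argument applies to every admissible norm and weighting. It also allows the revealing policy to be deterministic, a case that the original statement includes and the original proof does not address.

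## 1 Introduction

Temporal difference learning (Sutton, 1988) updates each prediction using the predictions that follow it. This is sound when the agent's observations summarize its past. In a partially observable Markov decision process (POMDP), it can produce values that differ from average returns (Singh et al., 1994).

Allen et al. (2024) turn this difference into a test. An agent evaluates one policy with two settings of the TD parameter $\lambda$, and treats disagreement as evidence that it needs memory. The test would be of little use if the agent had to search for a special policy. Their Theorem 1 rules this out: if any policy detects partial observability, a policy drawn uniformly at random does so with probability one.

The only earlier proof we know is theirs. It shows that the difference between the value functions is real analytic on the interior of the policy space, and then invokes a theorem on zero sets of analytic functions. We instead start at the policy supplied by the hypothesis and examine one direction at a time. The only fact about zero sets that we then need is that a nonzero polynomial in one variable has finitely many roots.

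This paper makes three contributions:

1. We prove the theorem using Cramer's rule, one convergent subsequence, and polar coordinates. We use no result of Allen et al., and we rederive their value formula in a few lines.
2. The same proof gives more. The revealing policy may lie on the boundary of the policy space, and each ray from it contains only finitely many exceptional interior policies.
3. We show that the exceptional set can be the zero set of any polynomial. Every proof of the theorem therefore also proves that nonzero polynomials vanish only on null sets.

## 2 Background

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$, and observations $\Omega$. It has transition probabilities $T(s'\mid s,a)$, observation probabilities $\Phi(\omega\mid s)$, rewards $R(s,a)$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. Appendix A treats $\gamma\in\{0,1\}$. We discard states and observations that no policy can reach.

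A *policy* is a map $\pi:\Omega\to\Delta\mathcal A$. Policies form a polytope of dimension $k=|\Omega|(|\mathcal A|-1)$, and "measure" means $k$-dimensional Lebesgue measure on it. A policy is *interior* if all its action probabilities are positive.

Each policy induces a state transition matrix and a row vector of discounted state occupancies:

$$
P_\pi(s,s')=\sum_{\omega,a}\Phi(\omega\mid s)\,\pi(a\mid\omega)\,T(s'\mid s,a),
\qquad
c_\pi=p_0(I-\gamma P_\pi)^{-1}. \tag{1}
$$

The inverse exists because $(I-\gamma M)^{-1}=\sum_{n\ge0}\gamma^nM^n$ for every row-stochastic square matrix $M$. The occupancy of an observation is $d_\pi(\omega)=\sum_s c_\pi(s)\Phi(\omega\mid s)$. We say that $\pi$ *visits* $\omega$ if $d_\pi(\omega)>0$, and that it visits $(\omega,a)$ if also $\pi(a\mid\omega)>0$.

A *posterior* for $\pi$ is a row-stochastic $\Omega\times\mathcal S$ matrix $W$ that satisfies Bayes' rule:

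$$
d_\pi(\omega)\,W(s\mid\omega)=c_\pi(s)\,\Phi(\omega\mid s)\qquad\text{for all } s,\omega. \tag{2}
$$

This determines the row of $W$ at every visited observation. An interior policy can produce any finite trajectory that another policy can. It therefore visits every pair $(\omega,a)$ and has a unique posterior, which we denote by $W_\pi$.

## 3 Detecting Partial Observability with Almost Any Policy

We begin with a shortened version of the T-maze that Allen et al. use as their running example. The agent sees blue or red with equal probability, and then moves to a junction that looks the same in both cases. After blue, going up pays $+1$ and going down pays $-1$. After red, the rewards are reversed. The agent then enters an absorbing state with no reward.

Suppose the policy goes up with probability $x$. The average return after blue is $\gamma(2x-1)$. One-step TD assigns blue the value $0$, because it bootstraps from the junction, where the two cases cancel. If we start from the policy $x=1$ and decrease $x$, the two estimates agree only once, at $x=1/2$. We will see that every POMDP behaves similarly along each ray from a revealing policy.

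### 3.1 Value Functions over Observations

Regard $T$ as an $(\mathcal S\times\mathcal A)\times\mathcal S$ matrix, and write $(Wu)(\omega,a)=\sum_sW(s\mid\omega)u(s,a)$. For $\lambda\in[0,1]$, the TD($\lambda$) fixed point is

$$
Q^\lambda(\pi,W)=W\,(I-\gamma TK^\lambda)^{-1}R, \tag{3}
$$

where $K^\lambda$ is the $\mathcal S\times(\mathcal S\times\mathcal A)$ matrix

$$
K^\lambda(s;s',a)=\sum_\omega\Phi(\omega\mid s)\,\pi(a\mid\omega)\,\big[\lambda\,\mathbf 1[s'=s]+(1-\lambda)\,W(s'\mid\omega)\big].
$$

This is the formula of Allen et al. in matrix notation, and Appendix B derives it. The matrix $TK^\lambda$ is row-stochastic for every policy $\pi$ and every row-stochastic $W$. Hence the inverse in (3) always exists, and $Q^\lambda$ is jointly continuous in $(\pi,W)$.

### 3.2 $\lambda$-Discrepancy

Fix distinct $\lambda,\lambda'\in[0,1]$, and let

$$
D(\pi,W)=Q^\lambda(\pi,W)-Q^{\lambda'}(\pi,W).
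$$

**Definition 1** (Allen et al., 2024). The *$\lambda$-discrepancy* $\Lambda_\pi$ is a weighted norm of $D(\pi,W)$, where $W$ is a posterior for $\pi$. Any norm may be used. The weights may depend on $\pi$ in any way, provided that they are positive on the pairs that $\pi$ visits.

We call $\pi$ a *witness* if $\Lambda_\pi\neq0$. When $\pi$ misses an observation, the original formula for that row of $W$ reads $0/0$. In that case we take $\Lambda_\pi\ne0$ to mean that the discrepancy is nonzero whichever posterior is used. A disagreement at any pair that $\pi$ visits meets this requirement (Appendix D).

**Theorem 1.** *Suppose some policy $\pi^*$ has $\Lambda_{\pi^*}\neq0$. Then:*

*(a) each ray from $\pi^*$ contains only finitely many interior policies with $\Lambda_\pi=0$;*

*(b) $\Lambda_\pi\ne0$ for every policy outside a set of measure zero.*

*Proof sketch:* Along a ray, Cramer's rule makes $D$ a rational function of the distance from $\pi^*$. If it had infinitely many zeros, it would vanish identically, and a limit would give zero discrepancy at $\pi^*$. This proves (a), and polar coordinates give (b). Appendix C contains the complete argument.

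Part (b) is Theorem 1 of Allen et al. Part (a) also applies to families of policies that themselves have measure zero. For example, if an agent follows a witness but takes a uniformly random action with probability $\varepsilon$, it has nonzero discrepancy for all but finitely many $\varepsilon\in[0,1]$.

The table compares what the two proofs require.

| Task | Allen et al. (2024) | This paper |
|---|---|---|
| Derive (3) | Rearrangement of a double tensor series, then two identities for inverses | One substitution |
| Describe the dependence on $\pi$ | Adjugate formula, plus quotients and compositions of multivariate analytic functions | Cramer's rule in one variable |
| Bound the zero set | Mityagin's theorem, whose proof uses derivatives of all orders and the implicit function theorem | Root counting and polar coordinates |
| Allow a boundary witness | Not addressed | One convergent subsequence |

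### 3.3 Where can the $\lambda$-discrepancy vanish?

One might hope that the exceptional policies have some special structure, such as lying in finitely many hyperplanes, that would shorten the proof further. The next result, which Theorem 1 does not use, shows otherwise.

**Proposition 2.** *For every real polynomial $p(x_1,\dots,x_m)$, there is a POMDP with actions* up *and* down *and with observations including $\omega_1,\dots,\omega_m$ that has the following property. For $(\lambda,\lambda')=(0,1)$, an interior policy has $\Lambda_\pi=0$ exactly when $p(x)=0$, where $x_i=\pi(\mathrm{up}\mid\omega_i)$.*

*Proof sketch:* Replace the junction of the T-maze by a randomly chosen corridor, one for each monomial of $p$. The details are in Appendix E.

Theorem 1 thus implies the classical fact that a nonzero polynomial vanishes only on a null set. Our argument is a short proof of that fact with two additions: Cramer's rule and one limit.

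## 4 Related Work

The closest work is Allen et al. (2024), to whom the metric, formula (3), and Theorem 1(b) are due. We keep their overall plan, which is to show that the value difference belongs to a class of functions with small zero sets. They also use the adjugate formula, as a step toward analyticity, and then appeal to Krantz and Parks (2002) and Mityagin (2020). Their argument takes place on the open set of interior policies. Replacing "analytic" by "rational" in it would still require a multivariate zero-set theorem, and would still omit boundary witnesses. Earlier, Singh et al. (1994) described what TD(0) computes in a POMDP.

Rational dependence on parameters is a standard tool for decision processes. Blackwell (1962) compared policies by counting zeros of rational functions of the discount factor. Müller and Montúfar (2022) used Cramer's rule to show that occupancies and true values in a POMDP are rational in the policy, and they studied these functions along segments of policies. Rationality of conditional observation weights also appears in the preprint *Coarse Learning in Markov Decision Problems* (2026), which concerns equilibria.

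Studying a zero set through its intersections with lines is also classical. Moshkovitz (2010), for instance, proves the Schwartz–Zippel lemma this way. The recursion for the $\lambda$-return in Appendix B is textbook material (Sutton and Barto, 2018). Our contribution is to apply these ideas on rays centered at the witness, where they settle the interior and boundary cases together.

## 5 Conclusion

We have given an elementary proof that one policy with nonzero $\lambda$-discrepancy forces almost all policies to have nonzero $\lambda$-discrepancy. On rays from that policy, the claim reduces to counting roots in one variable. This removes the need for analytic function theory, admits deterministic witnesses, and leaves only finitely many interior exceptions in each direction.

## A Limitations

Like the original theorem, ours concerns exact fixed points in finite POMDPs. It does not say that a witness exists or that the discrepancy is large. We do not revisit the separate result of Allen et al. on block MDPs.

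The restriction to $0<\gamma<1$ loses nothing. At $\gamma=0$ we have $Q^\lambda=WR$ for every $\lambda$, so there is no witness. At $\gamma=1$ with stochastic $T$, the inverses in (1) and (3) do not exist. In an episodic model with $\gamma=1$ and substochastic $T$, the statement requires those inverses to exist at the interior policies and at the witness, for each of its posteriors. Appendix C then applies unchanged, since it uses $\gamma<1$ only to obtain these inverses.

## B TD($\lambda$) Fixed Point

Given a table $Q$ on $\Omega\times\mathcal A$, the $\lambda$-return satisfies

$$
G_t=r_t+\gamma\big[\lambda\,G_{t+1}+(1-\lambda)\,Q(\omega_{t+1},a_{t+1})\big].
$$

Its expectation $u(s,a)=\mathbb E_\pi[G_0\mid s_0=s,\,a_0=a]$ therefore solves

$$
u(s,a)=R(s,a)+\gamma\sum_{s',\omega',a'}T(s'\mid s,a)\,\Phi(\omega'\mid s')\,\pi(a'\mid\omega')\,\big[\lambda\,u(s',a')+(1-\lambda)\,Q(\omega',a')\big]. \tag{4}
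$$

For each $Q$ this solution is unique, because $\gamma\lambda<1$. The expected TD($\lambda$) update replaces $Q$ by $Wu$, so the fixed points are given by the solutions of (4) with $Q=Wu$. That substitution turns (4) into $u=R+\gamma TK^\lambda u$. Solving for $u$ and applying $W$ gives (3).

## C Proof of Theorem 1 (Almost All)

If $|\mathcal A|=1$, the witness is the only policy, so assume $k\ge1$. An interior policy visits every pair, so its discrepancy is zero exactly when it belongs to

$$
Z=\{\pi\text{ interior}: D(\pi,W_\pi)=0\}.
$$

**(a)** Fix a unit vector $v$ parallel to the policy polytope, and put $\pi_\varepsilon=\pi^*+\varepsilon v$. If $\pi_\varepsilon$ is not interior for any $\varepsilon>0$, there is nothing to prove. Otherwise, by convexity, the $\varepsilon>0$ for which it is interior form an interval $(0,b)$.

The entries of $P_{\pi_\varepsilon}$ are affine in $\varepsilon$. By Cramer's rule in (1), the entries of $c_{\pi_\varepsilon}$ are rational functions of $\varepsilon\in(0,b)$. By (2), so are the entries of $W_{\pi_\varepsilon}$, since $d_{\pi_\varepsilon}>0$. By Cramer's rule in (3), so are the entries of $D(\pi_\varepsilon,W_{\pi_\varepsilon})$.

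Suppose the ray contains infinitely many points of $Z$. Then the numerator of each entry of $D$ has infinitely many roots, and hence

$$
D(\pi_\varepsilon,W_{\pi_\varepsilon})=0\qquad\text{for all }\varepsilon\in(0,b). \tag{5}
$$

Row-stochastic matrices form a compact set, so $W_{\pi_\varepsilon}$ converges to a row-stochastic matrix $W^*$ along some sequence $\varepsilon\to0$. Since $c_\pi$, $d_\pi$, and $D(\pi,W)$ are continuous in their arguments, we may pass to the limit in (2) and (5). The first limit says that $W^*$ is a posterior for $\pi^*$. The second says that $D(\pi^*,W^*)=0$. This contradicts $\Lambda_{\pi^*}\neq0$.

**(b)** The set $Z$ is measurable, being the zero set of a continuous function on the interior. In polar coordinates centered at $\pi^*$,

$$
\operatorname{vol}(Z)=\int_{\|v\|_2=1}\int_0^\infty\mathbf 1[\pi^*+\varepsilon v\in Z]\;\varepsilon^{k-1}\,d\varepsilon\,dv=0,
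$$

because each inner integrand has finite support by (a). The policies that are not interior lie in finitely many hyperplanes, so they also have measure zero. $\blacksquare$

## D Policies That Miss an Observation

This appendix explains the convention that follows Definition 1. The proof above does not depend on it.

**Values at visited pairs do not depend on the posterior.** Let $V$ be the set of pairs $(s,a)$ that occur with positive probability under $\pi$. From a pair in $V$, every possible next observation $\omega'$ is visited. So (2) determines $W(\cdot\mid\omega')$, and this row is supported on states that occur together with $\omega'$. The rows of $TK^\lambda$ indexed by $V$ are therefore determined and supported in $V$. It follows that $\sum_n(\gamma TK^\lambda)^nR$ is determined on $V$. At a visited pair $(\omega,a)$, the value $Q^\lambda(\omega,a)$ is an average of these entries with determined weights.

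**A disagreement caused by the choice of posterior cannot count as a witness.** Consider a start state with its own observation $\omega_0$, zero reward, and actions *stay* and *go*. Staying loops back. Going leads to one of two absorbing states, with probabilities $2/3$ and $1/3$. These states share an observation $\omega_1$ and pay $1$ and $0$ per step, respectively.

Every interior policy has posterior $(2/3,1/3)$ at $\omega_1$. For every $\lambda$, equation (4) then gives

$$
Q^\lambda(\omega_1,\cdot)=\frac{2}{3(1-\gamma)},\qquad Q^\lambda(\omega_0,\mathrm{go})=\frac{2\gamma}{3(1-\gamma)}.
$$

The remaining equation, for $Q^\lambda(\omega_0,\mathrm{stay})$, does not involve $\lambda$. Thus every interior policy has zero discrepancy.

The policy that always stays never sees $\omega_1$. Filling that row of $W$ with $(1/2,1/2)$ changes $Q^0(\omega_0,\mathrm{go})$ to $\gamma/(2(1-\gamma))$ and leaves $Q^1(\omega_0,\mathrm{go})$ as above. The theorem would be false if this counted as a witness.

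## E Proof of Proposition 2 (Polynomial Zero Sets)

Write $p=\sum_{j=1}^N\alpha_j\,x_{i(j,1)}\cdots x_{i(j,\ell_j)}$, adding terms with coefficient zero so that every variable appears. The environment draws a sign $\sigma\in\{\pm1\}$ and an index $j$, uniformly and independently, and proceeds as follows:

- At time $0$, it shows blue if $\sigma=1$ and red otherwise.
- At times $t=1,\dots,\ell_j$, it shows $\omega_{i(j,t)}$.
- At time $\ell_j+1$, it shows a blank observation. It pays $\sigma N\alpha_j\gamma^{-\ell_j-1}$ if the agent chose up at all times $1,\dots,\ell_j$.
- It then enters a blank absorbing state.

All other rewards are zero. Before absorption, the hidden state records $\sigma$, $j$, the time, and whether the agent has always chosen up from time $1$ onward.

Fix an interior policy. Flipping $\sigma$ negates rewards, while preserving occupancies and every observation other than blue and red. Hence $WR=0$. This gives $K^0R=0$, and so $Q^0=WR=0$ by (3).

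The function $Q^1$ is the posterior average of the true expected return. By construction it equals $p(x)$ at blue and $-p(x)$ at red. By the same symmetry it equals zero at every other observation. Therefore $\Lambda_\pi=0$ exactly when $p(x)=0$. $\blacksquare$
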